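# Chaining over Ghost Samples: A PAC-Bayes Bound for Sample-Dependent Priors that Contains Uniform Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a PAC-Bayes bound, for i.i.d. data and losses in $[0,1]$, in which both the prior and the map from parameters to hypotheses may depend arbitrarily on the training sample. Its complexity term is a sum over accuracy scales, and finer scales require fewer ghost points. Up to constants, this one inequality contains the optimal high-probability bound for uniformly stable algorithms. It also contains the standard bounds for pure differential privacy, sample compression and VC classes, the last two with a logarithmic factor. A lower bound shows that the sum over scales cannot be improved in general. As an application, we show that a prior needs infinite-Rényi sensitivity $\epsilon$ only under insertion of a point, or only under deletion. If $\beta$-uniformly stable training on the same $m$ points follows, the generalization gap is $O(\epsilon+\beta B+\sqrt{B/m})$, where $B$ is of the order of the relative entropy plus the confidence term.

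## 1 Introduction

A PAC-Bayes bound controls the generalization gap of a posterior $Q$ through its relative entropy to a prior [McAllester, 1999]. It is informative when the prior is already close to a good posterior, and the obvious source of such a prior is the training sample $S$ itself. Awasthi et al. [2020] gave two ways to pay for this reuse. One is a covering number of the priors $P_S$ obtained from all $m$-point subsamples of a sample enlarged by ghost points. The other is the sensitivity of $P_S$ to the replacement of one point. They also suggested centering the prior at the output of a stable optimizer, and asked which further notions of closeness lead to guarantees.

This question touches a division in learning theory. Bounds based on VC dimension, compression, privacy or priors all count the outputs that a learner could have produced, and Steinke and Zakynthinou [2020] placed such arguments in a common framework. Uniform stability works differently: the output may change with every sample, provided that it changes slightly. Steinke and Zakynthinou note that the high-probability guarantees of uniform stability are hard to compare with their framework. Haghifam et al. [2023] show that standard information-theoretic and PAC-Bayes bounds miss the rate that stability gives for gradient descent.

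We prove one inequality that covers both kinds of argument. For any $0<n\le m$, it has the form

$$
\text{gap}\;\lesssim\;\frac nm+\frac1n\Big(\mathsf D(Q\|P_S)+C+\sum_j\log N_j+\log\frac2\delta\Big).
$$

Here $C$ measures how much the prior varies when $n$ training points may be exchanged for ghost points. The number $N_j$ counts outputs at accuracy $2^{-j}$ when only about $2^{-j}n$ points may be exchanged. Shrinking the ghost sample together with the accuracy is the essential feature: a $\beta$-stable algorithm has $N_j=1$ at every scale once $n\le1/(2\beta)$. Our contributions, all for i.i.d. data and bounded losses, are the following.

1. **A general bound.** Theorem 1 assumes nothing about the priors or the training procedure, and its complexity terms involve only samples near the observed one. Corollary 1 derives the classical guarantees from it.

2. **A matching lower bound.** At scales $4^{-j}$, prescribe bounds $\log N_j\le H_j$, where each $H_j$ is zero or lies between one and the number of exchanged points. Theorem 2 shows that the worst expected gap is then $\Theta(\sum_jH_j/n)$, provided $\sum_jH_j\ge\max\{1,n^2/m\}$.

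3. **One-sided sensitivity.** Theorem 3 needs the prior to be insensitive only to insertions, or only to deletions. Its cost adds to that of subsequent stable training on the same data. Such priors include Gaussians with regularized empirical covariance, for bounded inputs. They also certify an empirical risk minimizer in every countable VC class, which priors with finite two-sided sensitivity cannot do even for thresholds.

Two known guarantees are not among our special cases. We do not recover Dudley's entropy integral for a fixed class, so our VC bound has a logarithmic factor. We also do not treat approximate differential privacy.

**Related Work.** Priors that depend on a ghost sample were developed by Catoni [2007]. Our starting point is the covering number of Awasthi et al. [2020], which builds on Foster et al. [2019] and uses one accuracy and one ghost sample size. Our term $C$ is a local version of conditional maximal leakage [Hellström and Durisi, 2020]. Priors that see most of the sample appear in Negrea et al. [2019]. Audibert and Bousquet [2007] and Asadi et al. [2018] combine information measures with chaining, but their priors do not see more of the sample at finer scales.

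Dziugaite and Roy [2018] introduced differentially private priors, using the max-information bounds of Dwork et al. [2015]. Rivasplata et al. [2020] obtained a bound free of class complexity under two-sided sensitivity. The two-sided case of Theorem 3 with $\beta=0$ is therefore known. London [2017] places a fixed prior on the randomness of a stable algorithm.

High-probability bounds for uniform stability were developed by Bousquet and Elisseeff [2002], Feldman and Vondrák [2018, 2019] and Bousquet et al. [2020]. Nguyen-Cung and Nguyen [2026] removed the last logarithm, and Dewasurendra [2026] proved a matching lower bound for bounded losses. The proof of Nguyen-Cung and Nguyen also works on the discrete cube. As far as we recall, it too counts fixed points of a random map, and we claim no priority for that device. Our recursion over scales is related in spirit to the range reduction of Feldman and Vondrák [2019]. The product in (1) is the one used in betting-based bounds [Jang et al., 2023].

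## 2 Preliminaries

A sample is a tuple $S=(z_1,\dots,z_m)\in\mathcal Z^m$, drawn from $\mathcal D^m$. For a hypothesis $h\in\mathcal H$ with loss $L(h,z)\in[0,1]$, write

$$
R(h)=\mathop{\mathbb E}_{z\sim\mathcal D}L(h,z),\qquad
\widehat R_S(h)=\frac1m\sum_{i=1}^mL(h,z_i),\qquad
V_S(h)=\frac1m\sum_{i=1}^m\big(R(h)-L(h,z_i)\big)^2\le1 .
$$

Priors and posteriors live on a parameter space $\Theta$ with a $\sigma$-finite base measure. A prior $P_S$ is a density with total mass in $(0,1]$. A posterior $Q$ is a probability density, and $\mathsf D(Q\|P)=\mathbb E_Q\log(Q/P)\ge0$. The statement $\mathsf D_\infty(P\|P')\le\epsilon$ means $P\le e^\epsilon P'$.

A *training map* assigns a hypothesis $h_{\theta,S}$ to each parameter and sample. The usual PAC-Bayes setting has $\Theta=\mathcal H$ and $h_{\theta,S}=\theta$. A deterministic algorithm corresponds to a one-point $\Theta$. In general, $\theta$ may be an initialization, a feature map or a random seed. We study

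$$
\operatorname{gap}_S(Q)=\mathop{\mathbb E}_{\theta\sim Q}\big[R(h_{\theta,S})-\widehat R_S(h_{\theta,S})\big].
$$

The training map is *$\beta$-uniformly stable* if, for all $\theta$ and $z$, replacing one point of $S$ changes $L(h_{\theta,S},z)$ by at most $\beta$.

We assume measurability throughout. The complexity terms below may always be replaced by measurable upper bounds.

## 3 General priors and training maps

A *cube* is a set of samples $Z_1\times\dots\times Z_m$ in which each $Z_i\subseteq\mathcal Z$ has one or two elements. It is a *$k$-cube*, for real $k\ge0$, if at most $k$ factors have two elements. Thus a $k$-cube containing $S$ offers a ghost alternative at no more than $k$ positions.

**Definition 1.** *A set $F$ of samples is $\alpha$-coherent for $\theta$ if, for all $S,S'\in F$ and every position $i$ with $z_i\ne z_i'$,*

$$
|L(h_{\theta,S},z)-L(h_{\theta,S'},z)|\le\alpha\qquad\text{for }z\in\{z_i,z_i'\}.
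$$

Only the losses at exchanged points matter. Every set is $1$-coherent, and every singleton is $0$-coherent.

**Definition 2.** *Fix a real $n\in(0,m]$ and scales $1=\alpha_0>\alpha_1>\dots>\alpha_J\ge0$. The capacity of the priors at $S$ is*

$$
C(S)=\log\sup_{\mathcal C}\int\max_{S'\in\mathcal C}P_{S'}(\theta)\,d\theta ,
$$

*where $\mathcal C$ ranges over the $n$-cubes containing $S$.*

*For $1\le j\le J$, consider the $\alpha_{j-1}$-coherent sets for $\theta$ that contain $S$ and lie in an $(\alpha_{j-1}n)$-cube. Let $N_j(\theta,S)$ be the least $N$ such that each of them can be partitioned into at most $N$ sets that are $\alpha_j$-coherent for $\theta$. The chaining entropy is*

$$
K(\theta,S)=\lfloor\alpha_Jn\rfloor\log2+\sum_{j=1}^J\log N_j(\theta,S).
$$

Neither $C$ nor $K$ depends on $\mathcal D$. The partitions for different cubes need not be compatible with one another.

**Theorem 1.** *Fix any priors, any training map, $n\in(0,m]$ and scales as in Definition 2. Let $\lambda=n/(5m)$. Then*

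$$
\mathop{\mathbb E}_{S\sim\mathcal D^m}\int P_S(\theta)\,e^{-C(S)-K(\theta,S)}\prod_{i=1}^m\Big(1+\lambda\big(R(h_{\theta,S})-L(h_{\theta,S},z_i)\big)\Big)\,d\theta\;\le\;2. \tag{1}
$$

*Consequently, for any $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, every posterior $Q$ satisfies*

$$
\operatorname{gap}_S(Q)\le\frac n{8m}\mathop{\mathbb E}_{\theta\sim Q}V_S(h_{\theta,S})+\frac5n\Big(\mathsf D(Q\|P_S)+C(S)+\mathop{\mathbb E}_{\theta\sim Q}K(\theta,S)+\log\frac2\delta\Big). \tag{2}
$$

*If the priors have mass one, (2) also holds for a single draw $\theta\sim P_S$, with probability at least $1-\delta$ over $(S,\theta)$ and without the relative entropy term.*

Tuning $n$ gives the following form, proved in Appendix A.4.

**Corollary 1.** *Let $c,\epsilon\ge0$ and $n_0\in(0,\infty]$. Suppose that for every $0<n\le\min\{m,n_0\}$ there are scales for which $C(S)+K(\theta,S)\le c+\epsilon n$ for all $\theta$ and $S$. Then, with probability at least $1-\delta$, every $Q$ satisfies*

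$$
\operatorname{gap}_S(Q)\le5\epsilon+\frac{5B}{n_0}+3\sqrt{\frac Bm},\qquad B=c+2\,\mathsf D(Q\|P_S)+2+\log\frac2\delta .
$$

The classical cases follow by inspection. In the first four, we use the scales $(1,0)$ and $n_0=\infty$.

- **Covered priors.** If $h_{\theta,S}=\theta$, then $K=0$. For order-invariant priors, let $\mathcal N(\alpha,m,\mathsf D_\infty)$ be the covering number of Awasthi et al. [2020]. On any cube, $\max_{S'}P_{S'}$ is at most $e^\alpha$ times the sum of the members of a cover. Hence $c=\alpha+\log\mathcal N(\alpha,m,\mathsf D_\infty)$ is admissible, which gives their infinite-Rényi bound.
- **Pure differential privacy.** Let $h_{\theta,S}=\theta$, and let $P_S$ be the output law of an $\epsilon$-private algorithm. Then $K=0$ and $C\le\epsilon n$.
- **VC classes.** Suppose that a deterministic algorithm has binary losses forming a class of VC dimension $1\le d\le m$. Partition a cube by the loss pattern on its at most $2m$ points. Sauer's lemma gives $c=d\log(2em/d)$.
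- **Compression.** If the output is determined by a sequence of $k$ sample points, it takes at most $(2m)^k$ values on a cube. This gives $c=k\log(2m)$.
- **Uniform stability.** Let $n\le n_0=1/(2\beta)$, $\alpha_j=2^{-j}$ and $J=\lfloor\log_2m\rfloor+1$. On an $(\alpha_{j-1}n)$-cube, the losses of a $\beta$-uniformly stable training map vary by at most $\beta\alpha_{j-1}n\le\alpha_j$. Hence $K=0$. For a deterministic algorithm this gives the optimal bound $O\big(\beta\log(2/\delta)+\sqrt{\log(2/\delta)/m}\big)$.

The last case shows why many scales are used. Stopping at the single scale $\alpha_1=\beta n$ leaves a term of order $\beta n$ in (2). Tuning $n$ then gives only $\sqrt{\beta\log(2/\delta)}$.

To prove Theorem 1, we turn the product in (1) into a count. Fix pairs $(z_i^+,z_i^-)$ for $i\le m$. For $\sigma\in\{\pm1\}^m$, put $S_\sigma=(z_i^{\sigma_i})_{i\le m}$, and define

$$
g_i(h)=L(h,z_i^-)-L(h,z_i^+)\in[-1,1].
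$$

Thus $\sigma_ig_i(h)$ is the ghost loss minus the training loss at position $i$. Draw independent thresholds $\tau_i$, uniform on $[-1/\lambda,1/\lambda]$, and define the *margins*

$$
\mu_i(\theta,\sigma)=\sigma_i\big(g_i(h_{\theta,S_\sigma})-\tau_i\big).
$$

All margins are positive exactly when the guesses $\operatorname{sign}(g_i-\tau_i)$, computed from the output, recover $\sigma$. We call $\sigma$ *exposed for $\theta$* if all its margins are positive and

$$
\#\{i:\mu_i(\theta,\sigma)\le2\alpha\}\le\alpha n\qquad\text{for every }\alpha\ge0. \tag{3}
$$

The first lemma, proved in Appendix A.1, shows that passing to exposed samples loses at most a factor of two, for every algorithm.

**Lemma 1.** *For all $\theta$ and $\sigma$, let $p=2^{-m}\prod_i\big(1+\lambda\sigma_ig_i(h_{\theta,S_\sigma})\big)$. Then $p/2\le\mathbb P_\tau[\sigma\text{ is exposed for }\theta]\le p$.*

The second lemma, proved in Appendix A.2, is deterministic. Its key point is part (b): exposed samples with close outputs are themselves close. Each refinement of the output therefore confines the sample to a smaller cube, on which the next refinement is made.

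**Lemma 2.** *Fix the pairs and thresholds, and let $G_\theta=\{S_\sigma:\sigma\text{ is exposed for }\theta\}$.*

*(a) Distinct exposed vectors give distinct samples, and a single $n$-cube contains every $G_\theta$.*

*(b) Every subset of $G_\theta$ that is $\alpha$-coherent for $\theta$ lies in an $(\alpha n)$-cube.*

*(c) For every $\theta$, we have $\sum_{S\in G_\theta}e^{-K(\theta,S)}\le1$.*

Appendix A.3 combines the two lemmas. The next result, proved in Appendix A.5, shows that every scale contributes to the worst-case gap.

**Theorem 2.** *Let $1\le n\le m$ and $\alpha_j=4^{-j}$, and let $J$ be the least integer with $\alpha_Jn<1$. Choose any $H_j\in\{0\}\cup[1,\alpha_{j-1}n]$ for $1\le j\le J$, and put $H=\sum_jH_j$. Consider all distributions, losses in $[0,1]$ and deterministic algorithms such that $\log N_j(S)\le H_j$ for all $j$ and $S$. The supremum $W$ of their expected generalization gaps satisfies*

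$$
\frac H{80n}\le W\le\frac n{8m}+\frac{5(H+\log2)}n .
$$

*In particular, $W=\Theta(H/n)$ whenever $H\ge\max\{1,n^2/m\}$.*

The upper limit on $H_j$ is no restriction, since a $k$-cube has at most $2^k$ members.

## 4 Priors with one-sided sensitivity

Sensitivity to replacement is two-sided: no parameter may gain or lose much prior mass. We now show that either half of this requirement suffices, once the prior is also defined for other sample sizes.

**Definition 3.** *A family of priors has replacement, insertion or deletion sensitivity $\epsilon$ if $\mathsf D_\infty(P_T\|P_{T'})\le\epsilon$ whenever, respectively,*

- *$T'$ is $T$ with one point replaced, and $|T|=m$;*
- *$T'$ is $T$ with one point inserted at any position, and $m\le|T|<2m$;*
- *$T'$ is $T$ with one point deleted, and $1\le|T|\le m$.*

Replacement sensitivity is the $\mathsf D_\infty$ sensitivity of Awasthi et al. [2020]. Under insertion sensitivity, a new point may give mass to parameters that previously had none.

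**Theorem 3.** *Suppose that the priors have sensitivity $\epsilon$ of any one of the three types, and that the training map is $\beta$-uniformly stable. Then, with probability at least $1-\delta$ over $S\sim\mathcal D^m$, every posterior $Q$ satisfies*

$$
\operatorname{gap}_S(Q)\le5\epsilon+10\beta B+3\sqrt{\frac Bm},\qquad B=2\,\mathsf D(Q\|P_S)+2+\log\frac2\delta .
$$

*Proof.* Every $n$-cube has a tuple $T$ that each member reaches by at most $n$ edits of the given type. For replacement, take any member. For insertion, list the elements of all factors in order. For deletion, list only the one-element factors. Then $P_{S'}\le e^{\epsilon n}P_T$ throughout the cube, so $C(S)\le\epsilon n$. As shown in Section 3, stability gives $K=0$ for $n\le1/(2\beta)$. Apply Corollary 1 with $c=0$ and $n_0=1/(2\beta)$. □

The ordinary PAC-Bayes setting is the case $\beta=0$. The following examples, verified in Appendix B.1, generally have infinite replacement sensitivity.

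**Proposition 1.** *(a) Suppose that the inputs $x\in\mathbb R^p$ satisfy $\|x\|_2\le1$. For $\kappa,s>0$, let $\Sigma_T=\kappa I+\frac1m\sum_{x\in T}xx^\top$. The centered Gaussian with covariance $s^2\Sigma_T$ has insertion sensitivity $1/(2\kappa m)$. The one with covariance $s^2\Sigma_T^{-1}$ has deletion sensitivity $1/(2\kappa m)$.*

*(b) Let $k\le m$, and assign an arbitrary prior to every $k$-tuple. The average of these priors over all $k$-term subsequences of $T$ has insertion sensitivity $k/(m+1-k)$.*

One-sided sensitivity also changes which problems can be certified. Part (a) below uses the canonical representatives of Steinke and Zakynthinou [2020]. Part (b) is a standard packing argument, related to the limitation of fixed priors shown by Livni and Moran [2020]. The proof is in Appendix B.2.

**Proposition 2.** *Consider the zero-one loss, with $\Theta=\mathcal H$ and $h_{\theta,S}=\theta$.*

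*(a) Every countable class of VC dimension $1\le d\le m$ has priors with insertion sensitivity $d/m$ such that, for every $S$, the point mass on some empirical risk minimizer has relative entropy $d\log(em/d)$ to $P_S$.*

*(b) For thresholds on $\mathbb N$, fix $m$ and any priors with finite replacement or deletion sensitivity. For every $M$ there is a realizable distribution under which every posterior with risk at most $1/4$ has $\mathsf D(Q\|P_S)\ge M$ for all $S$.*

We close with three remarks on using these results.

**Private pre-training followed by stable training.** Let an $\epsilon$-private procedure choose $\theta$, and let a $\beta$-stable algorithm then train on the same sample. Combining max-information [Dwork et al., 2015] with the optimal stability bound introduces a term of order $\beta\epsilon^2m$. Theorem 3 has no such term. For $\epsilon=\beta=m^{-1/3}$ and constant $B$, that route gives a constant, while Theorem 3 gives $O(m^{-1/3})$.

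**Learning both the mean and the covariance.** Suppose that the loss is $G$-Lipschitz in a weight vector, and that an optimizer's output $w_S$ moves by at most $\Delta$ under one replacement. Let $h_{\theta,S}$ have weights $w_S+\theta$. Relative entropy is invariant under this shift. With the inputs of Proposition 1(a), Theorem 3 therefore applies to the Gaussian prior with mean $w_S$ and covariance $s^2\Sigma_S^{\pm1}$. The parameters are $\epsilon=1/(2\kappa m)$ and $\beta=G\Delta$, for every fixed $s$ and every dimension.

**Combining steps.** Suppose $P_S(\theta_1,\theta_2)=P_S(\theta_1)P_S(\theta_2\mid\theta_1)$. Maximizing the two factors separately and integrating over $\theta_2$ first shows that worst-case capacities add. An insertion-sensitive step and a deletion-sensitive step may thus be composed adaptively, and Corollary 1 applies with $\epsilon=\epsilon_1+\epsilon_2$.

## 5 Conclusion

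When the number of ghost points shrinks with the accuracy, a covering argument yields the optimal guarantee for uniform stability together with the usual counting guarantees. The resulting PAC-Bayes bound allows the prior and the training procedure to share the whole sample, and it requires only one-sided sensitivity of the prior.

Theorem 2 determines the worst case when the total entropy is at least $\max\{1,n^2/m\}$. For larger ghost samples, we do not know whether the bound can be refined so that it also contains Dudley's integral. Extending Theorem 3 to approximately private priors is another open direction.

## Broader Impact

This work is theoretical. Its guarantees concern average loss on data from the training distribution. One-sided sensitivity is not a privacy guarantee, since such a prior may reveal individual training points.

## A Proofs of results in Section 3

### A.1 Proof of Lemma 1

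We use the following inequality of Daniels [1945]. If $\xi_1,\dots,\xi_m$ are independent and uniform on $(0,1)$, then

$$
\mathbb P\big[\#\{i:\xi_i\le t\}\le2mt\ \text{ for all }t\ge0\big]\ge\tfrac12. \tag{4}
$$

It is Doob's maximal inequality for the reverse martingale $\#\{i:\xi_i\le t\}/(mt)$, $0<t\le1$, which has mean one.

Write $g_i=g_i(h_{\theta,S_\sigma})$, which does not depend on the thresholds. The margins are independent, and $\mu_i$ is uniform on $[\sigma_ig_i-1/\lambda,\ \sigma_ig_i+1/\lambda]$. It is positive with probability $(1+\lambda\sigma_ig_i)/2$. Hence all margins are positive with probability exactly $p$.

Conditionally on this event, $\mu_i=b_i\xi_i$ with independent uniform $\xi_i$, where

$$
b_i=\frac1\lambda+\sigma_ig_i\ge\frac{5m}n-1\ge\frac{4m}n .
$$

So $\mu_i\le2\alpha$ implies $\xi_i\le\alpha n/(2m)$. On the event in (4), at most $\alpha n$ indices satisfy this, for every $\alpha\ge0$. Thus (3) has conditional probability at least $1/2$. □

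### A.2 Proof of Lemma 2

*(a)* If $z_i^+=z_i^-$, then $g_i\equiv0$, and a positive margin forces $\sigma_i=-\operatorname{sign}\tau_i$. Therefore two exposed vectors differ at position $i$ exactly when their samples do.

Let $I=\{i:|\tau_i|<1\}$. For $i\notin I$, we have $|g_i|\le|\tau_i|$, so a positive margin again forces $\sigma_i=-\operatorname{sign}\tau_i$, whatever $\theta$ is. All the sets $G_\theta$ therefore lie in one $|I|$-cube. If they are all empty, there is nothing more to prove. Otherwise take any exposed vector. Its margins on $I$ are at most $2$, so (3) with $\alpha=1$ gives $|I|\le n$.

*(b)* Let $F\subseteq G_\theta$ be nonempty and $\alpha$-coherent, and fix $S_\sigma\in F$ with $\sigma$ exposed. Suppose that $S_{\sigma'}\in F$, with $\sigma'$ exposed and $\sigma_i'=-\sigma_i$. The threshold cancels in the sum of the two margins:

$$
\mu_i(\theta,\sigma)+\mu_i(\theta,\sigma')=\sigma_i\big(g_i(h_{\theta,S_\sigma})-g_i(h_{\theta,S_{\sigma'}})\big)\le2\alpha .
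$$

The inequality uses coherence at $z_i^+$ and $z_i^-$. Both margins are positive, so $\mu_i(\theta,\sigma)\le2\alpha$. Hence every member of $F$ agrees with $S_\sigma$ outside $\{i:\mu_i(\theta,\sigma)\le2\alpha\}$. By (3), this set has at most $\alpha n$ elements.

*(c)* We show by downward induction on $j$ that every $\alpha_j$-coherent set $F\subseteq G_\theta$ satisfies

$$
\sum_{S\in F}\ \prod_{l=j+1}^J\frac1{N_l(\theta,S)}\le2^{\lfloor\alpha_Jn\rfloor}. \tag{5}
$$

For $j=J$, the left side is $|F|$, and (5) follows from (b).

Assume (5) for $j$, and let $F\subseteq G_\theta$ be nonempty and $\alpha_{j-1}$-coherent. Partition $F$ into the least possible number $r$ of $\alpha_j$-coherent sets. By (b), $F$ lies in an $(\alpha_{j-1}n)$-cube. Definition 2 then gives $r\le N_j(\theta,S)$ for every $S\in F$. Summing (5) over the $r$ parts and using $1/N_j(\theta,S)\le1/r$ proves (5) for $j-1$.

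Finally, $G_\theta$ is $1$-coherent, and (5) with $j=0$ is the claim. □

### A.3 Proof of Theorem 1

Put $w(\theta,S)=P_S(\theta)e^{-C(S)-K(\theta,S)}$, and let $S'\sim\mathcal D^m$ be independent of $S$. For any $h$, independence of the coordinates of $S'$ gives

$$
\prod_i\big(1+\lambda(R(h)-L(h,z_i))\big)=\mathop{\mathbb E}_{S'}\prod_i\big(1+\lambda(L(h,z_i')-L(h,z_i))\big).
$$

Draw all the points $z_i^\pm$ independently from $\mathcal D$. For each $\sigma$, the pair $(S_\sigma,S_{-\sigma})$ has the law of $(S,S')$. Averaging over $\sigma$, the left side of (1) equals

$$
\mathop{\mathbb E}_{z^\pm}\int\sum_\sigma w(\theta,S_\sigma)\,2^{-m}\prod_i\big(1+\lambda\sigma_ig_i(h_{\theta,S_\sigma})\big)\,d\theta .
$$

All terms are nonnegative. By Lemma 1 and Lemma 2(a), this is at most

$$
2\mathop{\mathbb E}_{z^\pm,\tau}\int\sum_{S\in G_\theta}w(\theta,S)\,d\theta .
$$

Fix the pairs and thresholds, and let $\mathcal C$ be the $n$-cube from Lemma 2(a). Put $M(\theta)=\max_{S\in\mathcal C}P_S(\theta)$ and $\Gamma=\int M$. Every $S\in\mathcal C$ has $e^{C(S)}\ge\Gamma$. By Lemma 2(c),

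$$
\int\sum_{S\in G_\theta}w(\theta,S)\,d\theta\le\int\frac{M(\theta)}\Gamma\sum_{S\in G_\theta}e^{-K(\theta,S)}\,d\theta\le1 .
$$

This proves (1).

By Markov's inequality, with probability at least $1-\delta$ the integral in (1) is at most $2/\delta$. On this event, apply the change-of-measure inequality $\mathbb E_Qf\le\mathsf D(Q\|P)+\log\int Pe^f$. It gives, for every $Q$,

$$
\mathop{\mathbb E}_{\theta\sim Q}\sum_i\log\Big(1+\lambda\big(R(h_{\theta,S})-L(h_{\theta,S},z_i)\big)\Big)\le\mathsf D(Q\|P_S)+C(S)+\mathop{\mathbb E}_{\theta\sim Q}K(\theta,S)+\log\frac2\delta .
$$

For $|x|\le1/5$, we have $\log(1+x)\ge x-\frac{x^2}{2(1-|x|)}\ge x-\frac58x^2$. The left side is therefore at least

$$
\lambda m\operatorname{gap}_S(Q)-\tfrac58\lambda^2m\mathop{\mathbb E}_{\theta\sim Q}V_S(h_{\theta,S}).
$$

Dividing by $\lambda m=n/5$ gives (2). For a single draw, apply Markov's inequality to (1) under the joint law of $(S,\theta)$ and use the same bound on the logarithm. □

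### A.4 Proof of Corollary 1

For each integer $t\ge1$, put

$$
B_t=c+2t+\log\frac2\delta,\qquad n_t=\min\{m,\ n_0,\ \sqrt{40mB_t}\}.
$$

Apply Theorem 1 with $n_t$, the scales supplied by the hypothesis, and failure probability $2^{-t}\delta$. With probability at least $1-\delta$, all these bounds hold together.

Given $Q$ with finite relative entropy, choose $t$ with $t-1\le\mathsf D(Q\|P_S)<t$. Then

$$
c+\mathsf D(Q\|P_S)+\log\frac{2^{t+1}}\delta\le B_t\le B .
$$

Since $V_S\le1$, inequality (2) gives

$$
\operatorname{gap}_S(Q)\le5\epsilon+\frac{n_t}{8m}+\frac{5B_t}{n_t}\le5\epsilon+0.8\sqrt{\frac Bm}+\max\Big\{\frac{5B}m,\ \frac{5B}{n_0},\ 0.8\sqrt{\frac Bm}\Big\}.
$$

If $B\ge m/9$, the corollary holds because the gap is at most one. Otherwise $5B/m\le\frac53\sqrt{B/m}$, and it follows from the last display. □

### A.5 Proof of Theorem 2

For the upper bound, we have $C=0$ and $K\le H$. Apply Jensen's inequality to (1) and bound the logarithm as in Appendix A.3.

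For the lower bound, we first treat one scale. The construction uses the Poisson selection rule of Li and El Gamal [2018]. Selecting an extreme feature is also the mechanism in Dewasurendra [2026].

**Lemma 3.** *For real numbers $k\ge u\ge1$ and every $m$, there are a distribution, a binary loss and a deterministic algorithm that has at most $e^u$ outputs on every $k$-cube and has expected gap at least $u/(40k)$.*

*Proof.* Let $z$ be uniform on $\{\pm1\}^{\mathbb N}$. Hypothesis $l\ge1$ has loss $(1-z(l))/2$, and hence risk $1/2$. A default hypothesis has constant loss zero. Set

$$
a=\tanh\frac u{4k},\qquad q=\lfloor e^u\rfloor-1\ge1,\qquad\Lambda(x)=\prod_{i=1}^m(1+ax_i)\quad\text{for }x\in\{\pm1\}^m .
$$

Let $0<T_1<T_2<\cdots$ tend to infinity. Given a sample, let $x_l=(z_1(l),\dots,z_m(l))$, and define the score $s_l(S)=T_l/\Lambda(x_l)$. Since $\Lambda$ is positive and bounded, the minimum score is attained. Let $l(S)$ be the first minimizer, and put

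$$
A(S)=\{l:s_l(S)\le e^us_{l(S)}(S)\}.
$$

The algorithm outputs $l(S)$ if $|A(S)|\le q$, and the default hypothesis otherwise.

*Number of outputs.* One replacement changes each score by a factor of at most $(1+a)/(1-a)=e^{u/(2k)}$. If $S$ and $S'$ lie in a $k$-cube, then

$$
s_{l(S')}(S)\le e^{u/2}s_{l(S')}(S')\le e^{u/2}s_{l(S)}(S')\le e^us_{l(S)}(S),
$$

so $l(S')\in A(S)$. If some member $S$ of the cube has a non-default output, every output on the cube is the default or belongs to $A(S)$. There are thus at most $q+1\le e^u$ outputs.

*Expected gap.* Let $(T_l)$ be a unit-rate Poisson process independent of the sample. The vectors $x_l$ are independent and uniform, so the points $(T_l,x_l)$ form a Poisson process with intensity $dt\otimes\mathrm{unif}$. By the mapping theorem, the points $(s_l,x_l)$ form a Poisson process with intensity $ds\otimes\nu$, where $\nu(x)=2^{-m}\Lambda(x)$. The measure $\nu$ is the product distribution with coordinate means $a$. Thus the ordered scores form a unit-rate Poisson process, and their marks are independent draws from $\nu$, independent of the scores.

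The event $|A(S)|\le q$ depends only on the ordered scores. Conditionally on it, the expected gap is $a/2$. On its complement the gap is zero.

The smallest score $s$ is exponential with mean one. Given $s$, the number of scores in $(s,e^us]$ is Poisson with mean $(e^u-1)s$. This number is therefore geometric, and

$$
\mathbb P[|A(S)|\le q]=1-(1-e^{-u})^q\ge1-e^{-(1-2/e)}>0.23,
$$

where we used $q\ge e^u-2$. Concavity of $\tanh$ gives $a\ge\tanh(1/4)\,u/k>0.24\,u/k$. The expected gap hence exceeds $u/(40k)$. Fix a realization of $(T_l)$, tending to infinity, for which the expectation over the sample is at least this large. □

Now take one independent copy of the data space for each $j\le J$. If $H_j>0$, run the algorithm of Lemma 3 on component $j$, with $k=\alpha_{j-1}n$ and $u=H_j$. If $H_j=0$, always output the default on that component. Write $L_j\in\{0,1\}$ for the component losses, and define

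$$
L=\sum_{j=1}^J2\cdot4^{-j}L_j\in[0,1].
$$

Compare two hypotheses at one point. If $L_1,\dots,L_j$ agree, the losses differ by at most $\frac23\alpha_j$. If the first disagreement is in component $l$, they differ by at least $2\alpha_l-\frac23\alpha_l>\alpha_l$.

Let $F$ be an $\alpha_{j-1}$-coherent subset of an $(\alpha_{j-1}n)$-cube. By the second observation, any two of its members have outputs for which $L_1,\dots,L_{j-1}$ agree at all exchanged points. Partition $F$ according to the output of component $j$. The projection of the cube on this component lies in an $(\alpha_{j-1}n)$-cube, so there are at most $e^{H_j}$ parts. By the first observation, each part is $\alpha_j$-coherent. Hence $\log N_j(S)\le H_j$ for all $S$.

By linearity, the expected gap is at least

$$
\sum_{j=1}^J2\cdot4^{-j}\,\frac{H_j}{40\cdot4^{-(j-1)}n}=\frac H{80n}.
$$

□

## B Proofs of results in Section 4

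### B.1 Proof of Proposition 1

*(a)* Let $T^+$ be $T$ with one more input $x$. Then $\Sigma_T\preceq\Sigma_{T^+}$, and

$$
\frac{\det\Sigma_{T^+}}{\det\Sigma_T}=1+\frac{x^\top\Sigma_T^{-1}x}m\le e^{1/(\kappa m)} .
$$

For covariance $s^2\Sigma_T$, the density is proportional to $(\det\Sigma_T)^{-1/2}\exp(-\theta^\top\Sigma_T^{-1}\theta/(2s^2))$. The exponential factor cannot decrease from $T$ to $T^+$, so $P_T\le e^{1/(2\kappa m)}P_{T^+}$.

For covariance $s^2\Sigma_T^{-1}$, the density is proportional to $(\det\Sigma_T)^{1/2}\exp(-\theta^\top\Sigma_T\theta/(2s^2))$. The exponential factor cannot decrease from $T^+$ to $T$, so $P_{T^+}\le e^{1/(2\kappa m)}P_T$.

*(b)* Let $|T|=t\ge m$. Every subsequence of $T$ is also a subsequence of $T^+$, so $\binom tkP_T\le\binom{t+1}kP_{T^+}$. The ratio $\binom{t+1}k/\binom tk$ equals $1+k/(t+1-k)$, which is at most $e^{k/(m+1-k)}$. □

### B.2 Proof of Proposition 2

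*(a)* Enumerate $\mathcal H$. For each labeling of the inputs of $T$ realized by $\mathcal H$, select the first hypothesis that realizes it, and call the resulting set $\mathcal H_T$. For $|T|\ge m$, give each member of $\mathcal H_T$ mass $(d/(e|T|))^d$. By Sauer's lemma, the total mass is at most one.

A hypothesis that is first among those agreeing with it on $T$ remains first among those agreeing with it on a larger tuple. Hence insertion removes nothing from $\mathcal H_T$. It divides each mass by $(1+1/|T|)^d\le e^{d/m}$. Finally, $\mathcal H_S$ contains an empirical risk minimizer, and its point mass has relative entropy $d\log(em/d)$.

*(b)* Under either type of sensitivity, there is a fixed prior $P_0$ with $P_S\le e^{\epsilon m}P_0$ for all $S$. For replacement, take the prior of any fixed sample. For deletion, take that of the empty tuple.

Let $h_t(x)=\mathbf 1[x\ge t]$, and let $\mathcal D$ be uniform on the labeled points $(t-1,0)$ and $(t,1)$. Then $h_t$ has risk zero, and every other threshold has risk $1/2$. A posterior with risk at most $1/4$ therefore has $Q(h_t)\ge1/2$. By the log-sum inequality,

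$$
\mathsf D(Q\|P_S)\ge\frac12\log\frac1{P_S(h_t)}-\log2\ge\frac12\log\frac{e^{-\epsilon m}}{P_0(h_t)}-\log2 .
$$

Since $P_0(h_t)\to0$ as $t\to\infty$, the right side exceeds $M$ for large $t$. □
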